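# Efficiency is equivalent to valid likelihood ratio inference, with an application to shape-restricted Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape-restricted maximum likelihood estimator is often known to be efficient even though no justified standard error is available for it. We show that efficiency already contains the missing inference. For smooth finite-dimensional parameters in Donsker models, three statements are equivalent: the maximum likelihood estimator is asymptotically efficient; the likelihood ratio regions merge with the efficient Wald ellipsoids; and the usual likelihood ratio intervals, at a single confidence level, have at least their nominal coverage under local alternatives. The model need not be convex, and no least favourable submodel through the estimator is required. The proof couples a linear tilt of the likelihood with the replacement of about $\sqrt n$ observations. The equivalence also holds for the partial likelihood of the shape-restricted partially linear additive Cox model, with no bound on the parameters, where it yields a Wilks theorem and a tuning-free variance estimator. The same argument shows that, for any sufficiently concentrated posterior, efficiency of the posterior mean implies the Bernstein–von Mises theorem.

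## 1 Introduction

Monotonicity, convexity and log-concavity allow an unknown function to be estimated by maximum likelihood without a smoothing parameter. A regression coefficient or a probability is then estimated at the same time, and in many models this estimator is semiparametrically efficient. Examples include the log-concave distribution function (Dümbgen and Rufibach, 2009) and the index of a convex single-index model with Gaussian errors (Kuchibhotla et al., 2023). An efficiency theorem does not by itself provide a confidence interval. The asymptotic variance usually involves a least favourable direction, and estimating that direction brings the smoothing parameter back.

Likelihood ratio intervals need no variance estimate. Their standard justification is due to Murphy and van der Vaart (1997, 2000). It requires a smooth, approximately least favourable submodel through every parameter near the truth, together with a no-bias condition. Cheng and Kosorok (2008) refined this theory, and Shen and Shi (2005), Andresen and Spokoiny (2014) and Lee et al. (2025) developed related theories for sieves. These works give sufficient conditions from which efficiency and the likelihood expansion are derived together. Under shape restrictions the estimator lies on the boundary of the parameter space, so the required submodels can be hard to construct, and efficiency is often proved by other means.

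This paper is motivated by Lang, Liu and Qin (2024), who studied the shape-restricted maximum partial likelihood estimator (SMPLE) of Deng et al. (2023). They sought an inference method that is valid as soon as the limit theorem for the estimator is known. Their proposal is the rescaled sample variance of the estimates from $n^{\tilde\alpha}$ disjoint blocks, and their Theorem 4 asserts that it is consistent under asymptotic normality alone. That assertion needs a further condition. For standard normal data, the estimator $\bar O_m+m\mathbf 1(|O_1|\le1/\log m)$ equals the sample mean with probability tending to one. Yet a fraction of order $1/\log m$ of the blocks of size $m$ produce an outlier, and the variance estimate diverges. The question behind their proposal remains: does a limit theorem for the maximum likelihood estimator (MLE) validate an automatic confidence interval?

We make two contributions. The first is to show that it does, and that the converse is also true. Theorem 1 states that the MLE is efficient if and only if the likelihood ratio intervals are valid under local alternatives. One confidence level suffices, and coverage need only be at least nominal. Hence any inefficiency of the MLE, including superefficiency, forces undercoverage at every level. To our knowledge, neither implication was previously available for a general model.

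The second contribution is to verify the hypothesis of Theorem 1 in two settings. One is a general likelihood under the kind of entropy condition used to derive rates of convergence. The other is the partial likelihood over the full shape cones. A Bayesian counterpart follows from the same proof.

Our use of Le Cam's third lemma goes back to the convolution theorem (Hájek, 1970) and to Beran's (1997) characterization of bootstrap consistency. The telescoping step in the converse is in the spirit of the admissibility of the normal confidence interval (Joshi, 1966). In proving efficiency of the SMPLE we mix the estimator with the truth, a device familiar from convex models (van de Geer, 2000).

Section 2 introduces the setting and the coupling. Section 3 presents the equivalence and the resulting inference. Section 4 treats specific classes of models, and Section 5 concludes. All proofs are in the supplementary material that follows.

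## 2 Methodology

### 2.1 Data and model assumptions

Let $D=(O_1,\dots,O_n)$ be an iid sample from $P$, with empirical measure $\mathbb P_n$. The parameter $\theta$ ranges over an arbitrary set $\Theta$ and has true value $\theta_0$. Let $L_n(\theta)=L_n(\theta;D)$ be the full or partial log likelihood ratio against $\theta_0$, and put $\hat L_n=\sup_\Theta L_n$. The parameter of interest is $\beta(\theta)\in\mathbb R^d$, with true value $\beta_0$. Its efficient influence function $\psi$ has mean zero and nonsingular covariance matrix $\Sigma$. Write

$$u_n(\theta)=\sqrt n\{\beta(\theta)-\beta_0\},\qquad W_n=n^{-1/2}\sum_{i=1}^n\psi(O_i).$$

An *MLE* is any estimator with $L_n(\hat\theta_n)\ge\hat L_n-o_p(1)$. It is *efficient* if $u_n(\hat\theta_n)=W_n+o_p(1)$. Suprema are assumed measurable, and near-maximizers measurably chosen.

For $c>0$, the likelihood ratio region and the efficient Wald ellipsoid are

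$$\mathcal C_n(c)=\{\beta(\theta):L_n(\theta)\ge\hat L_n-c\},$$

$$\mathcal W_n(c)=\{\beta_0+n^{-1/2}v:(v-W_n)^\top\Sigma^{-1}(v-W_n)\le2c\}.$$

Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution function $\Phi$. The *likelihood ratio interval* $\mathcal I_{n,l}(\alpha)$ for the $l$-th coordinate is the closed interval between the infimum and supremum of that coordinate over $\mathcal C_n(z^2/2)$.

### 2.2 Tilting the sample

Choose $a_n\to0$ so slowly that $a_n^{-1}P\{|\psi|^2\mathbf 1(|\psi|>a_n\sqrt n)\}\to0$. Let $\psi_n$ be $\psi\mathbf 1(|\psi|\le a_n\sqrt n)$ minus its mean, so that $\sqrt nP|\psi-\psi_n|\to0$. For $t\in\mathbb R^d$ and large $n$, define

$$dP_{n,t}=(1+q)\,dP,\qquad q=n^{-1/2}t^\top\psi_n .$$

The log likelihood ratio of $P_{n,t}^n$ against $P^n$ is $t^\top W_n-t^\top\Sigma t/2+o_p(1)$, so the two sequences are mutually contiguous. Fix any $\beta_{n,t}$ with $\sqrt n(\beta_{n,t}-\beta_0)\to\Sigma t$.

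Suppose the model has a least favourable submodel at the truth. Its local alternatives then have the same likelihood expansion as $P_{n,t}^n$, and hence are at total variation distance $o(1)$ from it. Their parameter values may be taken as $\beta_{n,t}$.

We construct a sample $D^t$ from $P_{n,t}$ as follows. Independently for each $i$, replace $O_i$, with probability $q^-(O_i)$, by a fresh draw from $q^+dP/Pq^+$. Only $O_p(\sqrt n)$ observations change.

We say that the *tilting property* holds if there are nonrandom sets $\Theta_n\ni\theta_0$, on each of which $\beta$ is bounded, that satisfy the following two conditions.

**(T1)** For each $c>0$, with probability tending to one, $\hat L_n<\infty$ and $\{\theta:L_n(\theta)\ge\hat L_n-c\}\subset\Theta_n$.

**(T2)** For all $s,t\in\mathbb R^d$, the convex function $M_n(s;D)=\sup_{\theta\in\Theta_n}\{L_n(\theta;D)+s^\top u_n(\theta)\}$ satisfies

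$$M_n(s;D^t)=M_n(s+t;D)+o_p(1).$$

Condition (T2) says that moving the data in the direction $\psi$ has the same effect as adding a linear term to the likelihood. It does not require the MLE to be efficient, or even $\sqrt n$-consistent. Section 4 derives it from primitive conditions.

## 3 Efficiency and likelihood ratio inference

Our main result is the following equivalence.

**Theorem 1.** *Under the tilting property, the following statements are equivalent.*

*(a) Some MLE is efficient.*

*(b) For every $c>0$, the Hausdorff distance between $\mathcal C_n(c)$ and $\mathcal W_n(c)$ is $o_p(n^{-1/2})$.*

*(c) There is an $\alpha\in(0,1)$ such that, for all $t\in\mathbb R^d$ and $1\le l\le d$,*

$$\liminf_{n\to\infty}P^n_{n,t}\{(\beta_{n,t})_l\in\mathcal I_{n,l}(\alpha)\}\ge1-\alpha .$$

*When they hold, every MLE is efficient, and the probability in (c) tends to $1-\alpha$ for every $\alpha$.*

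The implication from (a) to (b) uses only the statement of an efficiency theorem, however that theorem was proved. The implication from (c) to (a) shows that likelihood ratio intervals cannot protect against an inefficient MLE by being conservative.

**Remark 1.** The three statements can fail together. Take bivariate normal data with identity covariance and mean in $\{\theta_2=0\}\cup\{\theta_2=\theta_1\}$, with $\beta=\theta_1$ and $\theta_0=0$. Theorem 2 below gives the tilting property. With limiting probability strictly between 0 and 1, the MLE averages the two sample means, so it is not efficient. Therefore, at every level, the likelihood ratio interval undercovers at some local alternative on the line $\theta_2=0$.

### 3.1 Variance estimation and inference on $\beta$

For $a\in\mathbb R^d$, let $\hat\sigma^2(a)$ be $n/4$ times the squared diameter of $\{a^\top b:b\in\mathcal C_n(1/2)\}$. With $e_l$ the $l$-th unit vector, define

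$$\hat\Sigma_{lm}=\{\hat\sigma^2(e_l+e_m)-\hat\sigma^2(e_l-e_m)\}/4 .$$

This estimator involves no block size, bandwidth or step size.

**Corollary 1.** *Suppose that the tilting property holds and that some MLE is efficient. Then $\hat\Sigma=\Sigma+o_p(1)$, and the convex hull of $\mathcal C_n\{\chi^2_{1-\alpha}(d)/2\}$ has limiting coverage $1-\alpha$. If the sets $\mathcal C_n(c)$ are convex, then*

$$2\Big\{\hat L_n-\sup_{\beta(\theta)=\beta_0}L_n(\theta)\Big\}=W_n^\top\Sigma^{-1}W_n+o_p(1)\ \overset d\longrightarrow\ \chi^2(d).$$

## 4 Models with the tilting property

### 4.1 General likelihoods

Let $L_n(\theta)=\sum_i\ell_\theta(O_i)$ with $\ell_\theta=\log(p_\theta/p_{\theta_0})$. Let $\varphi_\theta$ be $\ell_\theta$ truncated to $[-1,1]$, and let $h(\theta)$ be the Hellinger distance between $p_\theta$ and $p_{\theta_0}$.

**Assumption 1.** The sets $\Theta_n\ni\theta_0$ satisfy:

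1. $\sup_{\Theta_n}P(|\psi|\varphi_\theta^2)=o(n^{-1/2})$;
2. $\sup_{\Theta_n}|\beta(\theta)-\beta_0-P(\psi\varphi_\theta)|=o(n^{-1/2})$;
3. $\{|\psi|\varphi_\theta:\theta\in\bigcup_n\Theta_n\}$ is $P$-Donsker.

**Assumption 2.** The function $\psi$ is bounded, and there is a set $\Theta'\ni\theta_0$ such that:

1. for each $c>0$, $\{\theta:L_n(\theta)\ge-c\}\subset\Theta'$ with probability tending to one;
2. the Hellinger bracketing numbers $N_{[\,]}$ of $\{p_\theta:\theta\in\Theta'\}$ satisfy $\int_0^1\{\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon<\infty$;
3. $\beta(\theta)-\beta_0=\int\psi\,p_\theta+O\{h^2(\theta)\}$ on $\Theta'$.

The first part of Assumption 1 is the usual $o(n^{-1/4})$ rate, and the second is smoothness of the functional. Assumption 2 is a convenient sufficient condition. Neither assumption concerns the geometry of $\Theta$ or the smoothness of $\psi$.

**Theorem 2.** *If the sets $\Theta_n$ satisfy (T1) and Assumption 1, then the tilting property holds. Under Assumption 2 such sets exist.*

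The next result illustrates the theorem in a nonconvex model. Its influence function is discontinuous, so it is not a feasible direction at any log-concave density that is positive near $x_0$.

**Corollary 2.** *Let $\Theta$ be the class of log-concave densities on $\mathbb R$, and let $\beta(p)=\int_{-\infty}^{x_0}p$. Suppose the true log density is twice continuously differentiable near $x_0$, with negative second derivative there. Then the likelihood ratio statistic for $\beta=\beta_0$ converges in distribution to $\chi^2(1)$.*

### 4.2 The shape-restricted Cox model

We observe $O=(Y,\Delta,U)$, where $Y=\min(T,C)$, $\Delta=\mathbf 1(T\le C)$ and $U=(X,Z)$. Given $U$, the hazard of $T$ is $\lambda_0(y)e^{R_0(U)}$, where $R_0=R_{\theta_0}$ and

$$R_\theta(U)=X^\top\beta+\sum_{j=1}^pg_j(Z_j).$$

Each $g_j:[0,1]\to\mathbb R$ lies in a prescribed cone $\mathcal G_j$ of increasing, decreasing, convex or concave functions. No bound is imposed on $\theta=(\beta,g_1,\dots,g_p)$. Here $L_n$ is the log partial likelihood ratio, and the SMPLE is an MLE in the sense of Section 2.1.

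Let $a^\star,h_1^\star,\dots,h_p^\star$ minimize $\mathbb E\{\Delta|X-a(Y)-\sum_jh_j(Z_j)|^2\}$. Put

$$v(U)=X-\sum_jh_j^\star(Z_j),\qquad \tilde X(y)=v(U)-a^\star(y),\qquad I=\mathbb E\{\Delta\tilde X(Y)\tilde X(Y)^\top\}.$$

Let $N(y)=\Delta\mathbf 1(Y\le y)$ and $dA(y)=\mathbf 1(Y\ge y)e^{R_0(U)}d\Lambda_0(y)$. By Theorem 3.1 of Huang (1999), the efficient influence function is $\psi=I^{-1}\int\tilde X\,(dN-dA)$, and $\Sigma=I^{-1}$.

**Assumption 3.**

1. $T$ and $C$ are independent given $U$, and $C\le\tau$. For some $c_0>0$, $\mathrm{pr}(C=\tau\mid U)\ge c_0$ and $\mathrm{pr}(C\le y\mid U)\le y/c_0$ for all $y$. The function $\lambda_0$ is bounded and bounded away from zero on $[0,\tau]$.
2. $X$ and the true components $g_{0,j}$ are bounded. The density of $Z$ is bounded and bounded away from zero on $[0,1]^p$.
3. The $h_j^\star$ are bounded and $I$ is nonsingular.

**Assumption 4.** For some $\epsilon>0$, $g_{0,j}\pm\epsilon h^\star_{j,l}\in\mathcal G_j$ for all $j\le p$ and $l\le d$.

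Assumption 3 requires neither strict shapes nor smoothness of $h_j^\star$. Assumption 4 holds for a monotone component if its slope is bounded away from zero and $h_j^\star$ is Lipschitz. It holds for a strongly convex or concave component if $h_j^\star$ has a Lipschitz derivative.

**Theorem 3.** *Under Assumption 3, the partial likelihood has the tilting property and the sets $\mathcal C_n(c)$ are convex. Thus the SMPLE is efficient if and only if its likelihood ratio intervals are valid in the sense of Theorem 1(c).*

*If Assumption 4 also holds, then the SMPLE is efficient, the partial likelihood ratio statistic for $\beta=\beta_0$ converges to $\chi^2(d)$, and $\hat\Sigma=I^{-1}+o_p(1)$.*

**Remark 2.** Suppose $g_j$ is increasing, and the subject with the smallest $Z_j$ is censored after the first failure. Then $L_n$ increases strictly as the value of $g_j$ at that subject tends to $-\infty$. This event has probability bounded away from zero, so the unrestricted estimator is not uniformly consistent up to the boundary. We therefore do not use Proposition 1 of Lang et al. (2024) or the results based on it. Lemma 4 below handles the boundary directly.

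### 4.3 Posterior distributions

Return to the setting of Section 4.1. Let $\Pi$ be any prior on $\Theta$, possibly depending on $n$.

**Theorem 4.** *Suppose that the sets $\Theta_n$ satisfy Assumption 1 and that*

$$\int_{\Theta_n^c}(1+|u_n(\theta)|)\,d\Pi(\theta\mid D)=o_p(1).$$

*If the posterior mean of $u_n$ is $W_n+o_p(1)$, then the posterior law of $u_n-W_n$ converges weakly to $N(0,\Sigma)$ in probability.*

Existing general theorems obtain this conclusion from a property of the prior. Castillo and Rousseau (2015) use approximate invariance under a least favourable shift, and Rosa (2026) uses Stein's method. In Theorem 4 the prior enters only through concentration and the first-order behaviour of a point estimator. As in Castillo and Rousseau (2015), the proof passes through the posterior Laplace transform.

## 5 Concluding remarks

In Donsker models, efficiency of the MLE and validity of likelihood ratio intervals are the same property. An efficiency theorem therefore comes with a confidence interval and a consistent variance estimator. For the SMPLE this removes the need to choose a number of blocks.

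The results have three limits. First, the converse is proved for coordinatewise intervals, and we do not know whether validity of one joint region suffices when $d\ge2$. Second, the coupling argument needs a rate faster than $n^{-1/4}$. Third, if the truth has flat or linear pieces, some of the laws $P_{n,t}$ may lie outside the model. Theorem 1 remains true in that case, but (c) then asks for more than validity within the model.

## Supplementary material

Statements of the form $o_p(1)$ or $O_p(1)$ about $D$ transfer to $D^t$ by contiguity. We abbreviate $M_n(s;D)$ to $M_n(s)$. References to van der Vaart and Wellner (1996) are marked VW.

### S.1 The coupling

Write $D^t=(O_1^t,\dots,O_n^t)$. With sums taken over the replaced indices, put

$$\nu f=\sum\{f(O_i^t)-f(O_i)\},\qquad|\nu|f=\sum\{f(O_i^t)+f(O_i)\}.$$

**Lemma 1.** *(i) $W_n(D^t)=W_n(D)+\Sigma t+o_p(1)$.*

*(ii) Let $\mathcal F_n$ be nonrandom classes of functions bounded by a common constant. Suppose that $\{|\psi|f:f\in\bigcup_n\mathcal F_n\}$ is Donsker and that $\sup_{\mathcal F_n}P(|\psi|f^2)=o(n^{-1/2})$. Let $f\in\mathcal F_n$ be chosen as a function of $D$ alone, or of $D^t$ alone, possibly with independent randomization. Then*

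$$\nu f=\sqrt n\,t^\top P(\psi f)+o_p(1),\qquad|\nu|f^2=o_p(1).$$

*Proof.* (i) The difference $n^{-1/2}\nu\psi$ has mean $P(\psi\psi_n^\top)t\to\Sigma t$. Its variance is at most $2P(|\psi|^2|q|)=O(a_n)$.

(ii) Take $t\ne0$, and put $\gamma=Pq^+=Pq^-$, which is of order $n^{-1/2}$. Splitting at $|\psi|=K$ and letting $K\to\infty$ shows that $\sup_{\mathcal F_n}P(|\psi|^2f^2)\to0$. The classes $\{(t^\top\psi)^\pm f\}$ and $\{|\psi|f^2\}$ are Donsker (VW, Theorem 2.10.6). We use their asymptotic equicontinuity together with $\sqrt n(\mathbb P_n+P)|\psi-\psi_n|=o_p(1)$. Uniformly in $f\in\mathcal F_n$, and for either sample,

$$n(\mathbb P_n-P)(q^\pm f)=o_p(1),\quad n(\mathbb P_n+P)(|q|f^2)=o_p(1),\quad n(\mathbb P_n-P)q^\pm=O_p(1).\tag{S1}$$

Also $P(q^\pm|f|)/\gamma=o(1)$ by the Cauchy–Schwarz inequality.

Suppose first that $f$ depends on $D$. Conditionally on $D$ and $f$, the summands of $\nu f$ are independent, and

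$$\mathbb E(\nu f\mid D,f)=n\mathbb P_nq^-\cdot P(q^+f)/\gamma-n\mathbb P_n(q^-f)=nP(qf)+o_p(1),$$

$$\mathbb E(|\nu|f^2\mid D,f)=n\mathbb P_nq^-\cdot P(q^+f^2)/\gamma+n\mathbb P_n(q^-f^2)=o_p(1).$$

The conditional variance of $\nu f$ is at most twice the last expression. Since $nP(qf)=\sqrt n\,t^\top P(\psi f)+o(1)$, both claims follow.

Now suppose that $f$ depends on $D^t$. Conditionally on $D^t$, index $i$ was replaced with probability $\{q^+/(1+q^+)\}(O_i^t)$, independently over $i$. In that case $O_i$ is a draw from $q^-dP/\gamma$. This probability differs from $q^+$ by at most $q^2$. Moreover $n\mathbb P_nq^2=O_p(1)$, and splitting at $|\psi|=K$ as before gives $n\mathbb P_n(q^2|f|)=o_p(1)$. The same computation therefore applies, with the two samples interchanged and with $q^+$ and $q^-$ interchanged. ∎

### S.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Assume (T2). Suppose that, for some $t_0$ and every $s$,*

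$$M_n(t_0+s)-M_n(t_0)\ge s^\top(W_n+\Sigma t_0)-o_p(1).\tag{S2}$$

*Then, for every $t$,*

$$M_n(t)-M_n(0)=t^\top W_n+t^\top\Sigma t/2+o_p(1).\tag{S3}$$

*Proof.* By contiguity, (S2) holds for the sample $D^{t-t_0}$. By (T2) and Lemma 1(i), it then holds for $D$ with $t_0$ replaced by an arbitrary $t$. Apply it forwards and backwards along $0,t/J,\dots,t$ and add the inequalities. Up to $o_p(1)$, this gives

$$\frac{J-1}{2J}\,t^\top\Sigma t\le M_n(t)-M_n(0)-t^\top W_n\le\frac{J+1}{2J}\,t^\top\Sigma t .$$

The integer $J$ is arbitrary. ∎

**Lemma 3.** *Conditions (T1) and (S3) imply (b).*

*Proof.* After a linear transformation, $\Sigma$ is the identity. Let $r=\sqrt{2c}$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991), so

$$\eta_n:=n^{-1}+\sup_{|t|\le r+1}\big|M_n(t)-M_n(0)-t^\top W_n-|t|^2/2\big|=o_p(1).$$

Work on the event in (T1), where $M_n(0)=\hat L_n$, and assume $\eta_n\le1$.

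If $L_n(\theta)\ge\hat L_n-c$, then $t^\top u_n(\theta)\le M_n(t)-M_n(0)+c$ for every $t$. Taking all $t$ with $|t|=r$ gives $|u_n(\theta)-W_n|\le r+\eta_n/r$.

Conversely, for $|t|\le r$, choose $\theta_t$ that attains $M_n(t)$ to within $1/n$. Then $s^\top u_n(\theta_t)\le M_n(t+s)-M_n(t)+1/n$. Taking all $s$ with $|s|=\sqrt{\eta_n}$ gives $|u_n(\theta_t)-W_n-t|\le4\sqrt{\eta_n}$. Hence

$$L_n(\theta_t)\ge M_n(t)-t^\top u_n(\theta_t)-1/n\ge\hat L_n-|t|^2/2-\eta_n-4r\sqrt{\eta_n}.$$

For each $\epsilon>0$, with probability tending to one, $\beta(\theta_t)\in\mathcal C_n(c)$ for all $|t|\le r-\epsilon$. This proves (b). ∎

**(a) implies (b).** An efficient MLE gives

$$M_n(s)\ge L_n(\hat\theta_n)+s^\top u_n(\hat\theta_n)\ge M_n(0)+s^\top W_n-o_p(1).$$

This is (S2) with $t_0=0$. Apply Lemmas 2 and 3.

**(b) implies (c) and the final assertions.** For each $c>0$, any MLE of $\beta$ lies in $\mathcal C_n(c)$ with probability tending to one. Letting $c\downarrow0$ shows that it is efficient. The endpoints of $\mathcal I_{n,l}(\alpha)$ are $\beta_{0,l}+n^{-1/2}\{W_{n,l}\pm z\Sigma_{ll}^{1/2}+o_p(1)\}$. Under $P_{n,t}$, $W_n$ converges to $N(\Sigma t,\Sigma)$, so the coverage tends to $1-\alpha$.

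**(c) implies (a).** Fix a coordinate $l$, restrict all tilts to multiples of $e_l$, and rescale. We may then assume $d=1$ and $\Sigma=1$.

*Step 1: a deterministic bound on the interval.* Define

$$F_n(s)=\frac{M_n(s+z)-M_n(s)}z-\frac z2,\qquad G_n(y)=F_n(y-W_n).$$

Both functions are nondecreasing, because $M_n$ is convex. On the event in (T1), if $L_n(\theta)\ge\hat L_n-z^2/2$, then $\pm zu_n(\theta)\le M_n(\pm z)-M_n(0)+z^2/2$. Equivalently,

$$G_n(W_n-z)\le u_n(\theta)\le G_n(W_n)+z.\tag{S4}$$

*Step 2: $G_n$ is asymptotically independent of $W_n$.* Consider the nondecreasing right-continuous maps from $\mathbb R$ to $[-\infty,\infty]$, with the metric

$$\varrho(G,G')=\int|\arctan G(y)-\arctan G'(y)|\,e^{-|y|}\,dy .$$

This space is compact by Helly's theorem. Translation is jointly continuous on it. The evaluation map $(G,y)\mapsto G(y)$ is continuous at every pair for which $G$ is continuous at $y$.

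By (T2) and dominated convergence, $\varrho\{F_n(\cdot\,;D^t),F_n(\cdot+t;D)\}=o_p(1)$. Lemma 1(i) and tightness of $W_n$ then give

$$\varrho\{G_n(\cdot\,;D^t),G_n(\cdot\,;D)\}=o_p(1).$$

Take any subsequence along which $(W_n,G_n)$ converges in law under $P$, say to $(W,G)$. Under $P_{n,t}$ the limit is then $(W+t,G)$. Le Cam's third lemma gives a second expression for this limit. Comparing the two, for bounded continuous $f$,

$$\mathbb Ef(G)=\mathbb E\{f(G)e^{tW-t^2/2}\}\quad\text{for all }t .$$

By uniqueness of Laplace transforms, $G$ is independent of $W\sim N(0,1)$.

*Step 3: $G$ is the identity.* By independence, $G$ is almost surely continuous at $W+t$ and at $W+t-z$. Hence (c), (S4) and the portmanteau theorem give

$$1-\alpha\le\mathrm{pr}\{G(W+t-z)\le t\le G(W+t)+z\}\quad\text{for all }t.\tag{S5}$$

Let $H(x)=\inf\{y:G(y)>x\}$. Outside a countable set of $x$, we have $H(x-)=H(x)$ almost surely. Fix $x$ such that $x+z\mathbb Z$ avoids this set, and put

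$$\xi_k=H(x+kz)-(x+kz)\in[-\infty,\infty].$$

For $t=x+kz$, the event in (S5) implies $\xi_{k-1}-z\le W\le\xi_k+z$. Also $\xi_{k-1}-z\le\xi_k$, because $H$ is nondecreasing. Define

$$\pi_k=\mathbb E\Phi(\xi_k+z),\qquad\delta_k=1-\alpha-\mathbb E\{\Phi(\xi_k+z)-\Phi(\xi_k-z)\}.$$

The function $\xi\mapsto\Phi(\xi+z)-\Phi(\xi-z)$ has its unique maximum $1-\alpha$ at zero, so $\delta_k\ge0$. By independence, (S5) yields

$$1-\alpha\le\mathbb E\Phi(\xi_k+z)-\mathbb E\Phi(\xi_{k-1}-z)=1-\alpha+\pi_k-\pi_{k-1}-\delta_{k-1}.$$

Thus $0\le\delta_{k-1}\le\pi_k-\pi_{k-1}$, and summing gives $\sum_{k\in\mathbb Z}\delta_k\le1$. It follows that $\xi_k\to0$ in probability as $|k|\to\infty$, so $\pi_k\to\Phi(z)$ in both directions. Summing again now gives $\sum_k\delta_k\le0$. Hence $\xi_0=0$ almost surely.

This holds for a dense set of $x$, so $G(y)=y$ almost surely. The subsequence was arbitrary, and therefore

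$$F_n(s)=W_n+s+o_p(1)\quad\text{for every }s.\tag{S6}$$

*Step 4: the upper bound in (S4) is attained.* Let $\bar u_n$ be the supremum of $u_n(\theta)$ over $\{L_n\ge\hat L_n-z^2/2\}$. By (S4) and (S6), the rescaled interval lies in $[W_n-z-o_p(1),\,W_n+z+o_p(1)]$. We claim that $\bar u_n=W_n+z+o_p(1)$.

Suppose not. Since $W_n$ is tight, there are $\epsilon\in(0,z)$, $t\in\mathbb R$ and a subsequence along which the event

$$E_n=\{\bar u_n<W_n+z-2\epsilon,\ \ \epsilon/2\le W_n-t+z\le3\epsilon/2\}$$

has $P$-probability bounded away from zero. By mutual contiguity, so does its $P_{n,t}$-probability. On $E_n$ we have $|W_n-t|\le z$ and $\bar u_n<t-\epsilon/2$, so the interval misses $\beta_{n,t}$ for large $n$. Coverage also requires $|W_n-t|\le z+o_p(1)$, an event of limiting probability $1-\alpha$. The coverage along the subsequence therefore stays below $1-\alpha$ by a fixed amount, contradicting (c).

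*Step 5: conclusion.* By Step 4 there is $\tilde\theta$ with $L_n(\tilde\theta)\ge M_n(0)-z^2/2$ and $u_n(\tilde\theta)=W_n+z+o_p(1)$. By (S6), $M_n(z)-M_n(0)=zW_n+z^2/2+o_p(1)$. Hence, for every $s$,

$$M_n(z+s)\ge L_n(\tilde\theta)+(z+s)u_n(\tilde\theta)\ge M_n(z)+s(W_n+z)-o_p(1).$$

This is (S2) with $t_0=z$. Lemmas 2 and 3 give (b) for the chosen coordinate, so that coordinate of every MLE is efficient. Since $l$ was arbitrary, (a) follows. ∎

**Proof of Corollary 1.** The width of $\mathcal W_n(1/2)$ in direction $a$ is $2(a^\top\Sigma a/n)^{1/2}$. Hence (b) gives $\hat\sigma^2(a)=a^\top\Sigma a+o_p(1)$, and $\hat\Sigma$ is consistent.

Comparing support functions shows that a convex set within Hausdorff distance $\eta$ of a ball of radius $r$ contains the concentric open ball of radius $r-\eta$. Fix $\epsilon>0$. With probability tending to one, the convex hull of $\mathcal C_n(c)$ therefore contains $\beta_0$ when $W_n^\top\Sigma^{-1}W_n\le2c-\epsilon$, and excludes it when $W_n^\top\Sigma^{-1}W_n\ge2c+\epsilon$. This gives the coverage statement. If the sets $\mathcal C_n(c)$ are convex, applying it on a finite grid of values of $c$ gives the expansion. ∎

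### S.3 Proofs of Theorems 2 and 4 and Corollary 2

**Proof of Theorem 2.** Let $\tilde\theta\in\Theta_n$ be a function of one of the two samples, with finite log likelihood ratio on that sample. Apply Lemma 1(ii) to $f=\varphi_{\tilde\theta}$. On the event $|\nu|f^2<1$, the truncation is inactive at every removed or inserted observation. By part 2 of Assumption 1,

$$L_n(\tilde\theta;D^t)-L_n(\tilde\theta;D)=t^\top u_n(\tilde\theta)+o_p(1).\tag{S7}$$

Taking $\tilde\theta$ to attain $M_n(s+t;D)$ to within $1/n$ gives one inequality in (T2). Taking it to attain $M_n(s;D^t)$ to within $1/n$ gives the other.

Now suppose Assumption 2 holds. Theorem 1 of Wong and Shen (1995) provides constants $c_1,\dots,c_4>0$ with the following property. If

$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\{\log N_{[\,]}(x/c_3)\}^{1/2}dx\le c_4\sqrt n\,\epsilon^2,$$

then $\sup\{L_n(\theta):\theta\in\Theta',\,h(\theta)\ge\epsilon\}<-c_1n\epsilon^2$ with probability at least $1-4e^{-c_2n\epsilon^2}$.

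The integral tends to zero with $\epsilon$. The condition therefore holds for some $\epsilon_n=o(n^{-1/4})$ with $n\epsilon_n^2\to\infty$. Put $\Theta_n=\{\theta\in\Theta':h(\theta)\le\epsilon_n\}$. Finitely many brackets give an almost surely finite envelope, so (T1) holds.

The function $\varphi_\theta$ is a nondecreasing Lipschitz function of $(p_\theta/p_{\theta_0})^{1/2}$ that vanishes at 1. Hellinger brackets thus give $L_2(P)$ brackets, and $P\varphi_\theta^2=O\{h^2(\theta)\}$. This proves parts 1 and 3 of Assumption 1. For $x\ge0$, the difference between $x-1$ and the truncated $\log x$ is at most a constant times $(\sqrt x-1)^2$. Hence $\int\psi p_\theta-P(\psi\varphi_\theta)=O\{h^2(\theta)\}$, which proves part 2. ∎

**Proof of Corollary 2.** Here $\psi(x)=\mathbf 1(x\le x_0)-\beta_0$, and part 3 of Assumption 2 holds with no remainder. We use two results of Kim and Samworth (2016).

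- There are constants $A_0,B_0>0$ such that every log-concave density with mean $\mu$ and variance $\sigma^2$ satisfies $p(x)\le\sigma^{-1}\exp(B_0-A_0|x-\mu|/\sigma)$.
- For some $\eta>0$, the log-concave densities with $|\mu|\le1$ and $|\sigma^2-1|\le\eta$ satisfy $\log N_{[\,]}(\epsilon)=O(\epsilon^{-1/2})$.

By the first result, with probability tending to one, $L_n(p)\ge-c$ forces $\log\sigma+A_0\mathbb P_n|x-\mu|/\sigma$ to be below a fixed constant. This confines $(\mu,\log\sigma)$ to a compact set. The corresponding class $\Theta'$ is covered by finitely many affine images of the class in the second result. Hence Assumption 2 holds.

Under the stated smoothness and curvature, Theorem 4.4 of Dümbgen and Rufibach (2009) shows that the maximum likelihood and empirical distribution functions differ by $o_p(n^{-1/2})$ at $x_0$. This is statement (a).

It remains to check that $\mathcal C_n(c)$ is an interval. Take two densities with $L_n\ge\hat L_n-c$. Shrink their supports continuously to the convex hull of the data and renormalize, which cannot lower the likelihood. Join the resulting densities $p_1,p_2$ by the normalized path $p_1^{1-\lambda}p_2^\lambda$. Its normalizing integral is at most one, so $L_n\ge\hat L_n-c$ throughout. The functional $\beta$ is continuous along these paths. Corollary 1 now applies. ∎

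**Proof of Theorem 4.** Redefine

$$M_n(s;D)=\log\int_{\Theta_n}\exp\{L_n(\theta;D)+s^\top u_n(\theta)\}\,d\Pi(\theta).$$

Given $D$, draw $\tilde\theta$ from the law on $\Theta_n$ proportional to $\exp\{L_n(\theta;D)+(s+t)^\top u_n(\theta)\}\,d\Pi(\theta)$. Then (S7) holds, and so

$$e^{M_n(s;D^t)-M_n(s+t;D)}\ge\mathbb E\big[e^{L_n(\tilde\theta;D^t)-L_n(\tilde\theta;D)-t^\top u_n(\tilde\theta)}\,\big|\,D,D^t\big]\ge1-o_p(1).$$

Drawing instead from the law that defines $M_n(s;D^t)$ gives the reverse inequality. Thus (T2) holds for the new $M_n$.

This function is convex. Its gradient at zero is the mean of $u_n$ under the posterior restricted to $\Theta_n$, which is $W_n+o_p(1)$ by hypothesis. Hence (S2) holds with $t_0=0$. By Lemma 2, the Laplace transform of $u_n-W_n$ under the restricted posterior converges in probability to $\exp(t^\top\Sigma t/2)$. Apply the continuity theorem along almost surely convergent subsequences, and use $\Pi(\Theta_n^c\mid D)=o_p(1)$. ∎

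### S.4 Proof of Theorem 3

Write

$$r=R_\theta-R_0=(\beta-\beta_0)^\top X+\sum_jf_j(Z_j),\qquad f_j=g_j-g_{0,j}.$$

Constants do not affect $L_n$, so we normalize $\int_{1/4}^{3/4}f_j=0$. We regard $L_n$ as a concave function of an arbitrary function $r$ of $U$. Concavity shows that the sets $\mathcal C_n(c)$ are convex. Let $\|\cdot\|$ denote the $L_2(P)$ norm. The symbol $\lesssim$ hides constants that are free of $n$ and $\theta$.

The normal equations for $a^\star$ and the $h_j^\star$ give

$$P[\Delta\tilde X(Y)\{r(U)+b(Y)\}]=I(\beta-\beta_0)\tag{S8}$$

for square-integrable $f_j$ and $b$. They also give

$$a^\star(y)=P\{\mathbf 1(Y\ge y)e^{R_0}v\}\big/P\{\mathbf 1(Y\ge y)e^{R_0}\}.$$

Thus $a^\star$ has bounded variation and $\psi$ is bounded.

By (S8), $|\beta-\beta_0|\lesssim\|r-b\|$ for any constant $b$. The density of $Z$ is comparable to the uniform density, under which the variances of the $f_j$ add. With the normalization above, this yields

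$$|\beta-\beta_0|+\sum_j\|f_j\|\lesssim\inf_{b\in\mathbb R}\|r-b\|.\tag{S9}$$

Put $w=n^{-0.6}$. Let $\mathcal E$ be the set of *edge* subjects, meaning those with some $Z_j\notin[w,1-w]$. Define

$$r^\circ=(\beta-\beta_0)^\top X+\sum_j(f_j\mathbf 1_{[w,1-w]})(Z_j),\qquad B=\max_j\sup|g_{0,j}|,\qquad K=4B+4 .$$

**Lemma 4.** *Fix $s$ and $c>0$. With probability tending to one, every $\theta$ with $L_n(\theta)+s^\top u_n(\theta)\ge-c$ satisfies*

$$\max_j\sup_{[w,1-w]}|f_j|\le K,\qquad|\beta-\beta_0|+\|r^\circ\|\le n^{-0.3},\qquad L_n(\theta)\le n^{0.4},$$

$$\sum_{k\in\mathcal E}\{1+e^{r(U_k)}\}Y_k\lesssim n^{0.4}.$$

*Proof.* *Step 1: events of probability tending to one.* Union bounds and Chernoff's inequality on a dyadic grid give the following.

- $|\mathcal E|\lesssim n^{0.4}$, and no subject has two coordinates outside $[w,1-w]$.
- Every edge subject has $Y_k\ge n^{-0.45}$.
- For all $y\in[n^{-0.45},\tau]$, the number of failures in $[0,y]$ is of exact order $ny$.
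- A positive fraction of the subjects are non-edge subjects with $Y=\tau$.

Let $Q_y$ be the distribution on the risk set at time $y$ with weights proportional to $e^{R_0}$. Put

$$\mathcal L_n(f)=\sum_i\Delta_i\{f(U_i)-Q_{Y_i}f\}.$$

Then $|\mathcal L_n(X)|\le\sqrt n\log n$ with probability tending to one.

Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins, and let $J$ be an interval inside one bin. Conditionally on the covariates, $\mathcal L_n(\mathbf 1\{Z_j\in J\})$ is the terminal value of a martingale with jumps at most 1. Its predictable variation is at most a constant times the number of subjects in the bin, which is $O(n^{2/3})$. Apply Bernstein's inequality for martingales (Shorack and Wellner, 1986, Appendix B) to the $O(n^2)$ distinct sets of subjects that arise. All these variables are then $\lesssim n^{1/3}\log n$.

Split a function $f$ of $Z_j$ into its bin averages and a remainder, and sum the remainder by parts within each bin. With TV denoting total variation, this gives

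$$|\mathcal L_n(f)|\lesssim\{n^{2/3}\|f\|+n^{1/3}\,\mathrm{TV}(f)\}\log n.\tag{S10}$$

Next consider functions $x=r-b$ with $|\beta-\beta_0|\le1$, for which $|b|$, $\sup|f_j|$ and $\mathrm{TV}(f_j)$ are all $\lesssim\log n$. They are covered by $\exp\{O(n^{1/3}\log n)\}$ brackets of $L_2(P)$ size $n^{-1/3}$ (VW, Theorem 2.7.5). For each bracket, let $\zeta$ be its pointwise distance from zero. Then $\zeta\le|x|$ and $\|\zeta\|\ge\|x\|-n^{-1/3}$ for every $x$ in the bracket. By Chernoff's inequality,

$$\mathbb P_n\{\mathbf 1(Y=\tau)\zeta^2\}\ge\tfrac12P\{\mathbf 1(Y=\tau)\zeta^2\}-n^{-0.65},$$

except with probability $\exp(-c'n^{0.35}/\log^2n)$ for some $c'>0$. A union bound gives, uniformly over these functions,

$$\|x\|^2\lesssim\mathbb P_n\{\mathbf 1(Y=\tau)x^2\}+n^{-0.65}.\tag{S11}$$

*Step 2: bounds on a convex set.* Define

$$\mathcal K=\Big\{\theta:|\beta-\beta_0|\le1,\ \ \max_j\sup_{[w,1-w]}|f_j|\le K,\ \ \mathbb P_ne^r\le2\Big\}.$$

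Take $\theta\in\mathcal K$ with $L_n+s^\top u_n\ge-c$. Truncate each $g_j$ at $\pm3\log n$, and denote the resulting functions by $\bar f_j$ and $\bar r$. Then $\mathrm{TV}(\bar f_j)\lesssim\log n$.

At each observation at most one component is unbounded, and $e^r\le2n$. Hence the upper truncation is inactive at the data. The lower truncation raises $r$, and raises $e^r$ by $O(n^{-3})$. All the weighted risk sums are $\gtrsim n$, so

$$L_n(r)\le L_n(\bar r)+1=\mathcal L_n(\bar r)-\mathcal B_n+1,$$

where

$$\mathcal B_n=\sum_i\Delta_i\log Q_{Y_i}\exp(\bar r-Q_{Y_i}\bar r)\ge0 .$$

Put $\delta=|\beta-\beta_0|+\sum_j\|\bar f_j\|$. By (S10),

$$\mathcal B_n+|\mathcal L_n(\bar r)|\lesssim(n^{2/3}\delta+n^{1/3})\log^2n.\tag{S12}$$

Let $\Omega(x)=e^x-1-x$. Both $|Q_y\bar r|$ and $Q_ye^{\bar r}$ are bounded, so

$$\mathcal B_n\gtrsim\sum_i\Delta_iQ_{Y_i}\Omega(\bar r-Q_{Y_i}\bar r).$$

We use two lower bounds on $\Omega$. First, $\Omega(x)\gtrsim x^2/\log n$ when $|x|\lesssim\log n$. With (S9) and (S11), this gives

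$$\delta^2\lesssim n^{-1}\mathcal B_n\log n+n^{-0.65}.$$

Combining this with (S12) shows that $\delta\le n^{-0.32}$, and that both $\mathcal B_n$ and $L_n(r)$ are at most $n^{0.4}$.

Second, $\Omega(x)\ge\max(e^x/2-1,0)$. An edge subject $k$ is at risk at $\gtrsim nY_k$ failure times, with weight of order $1/n$ at each. Therefore

$$\sum_{k\in\mathcal E}e^{r(U_k)}Y_k\lesssim\mathcal B_n+|\mathcal E|\lesssim n^{0.4}.$$

In particular, $\sum_{k\in\mathcal E}e^{r(U_k)}\lesssim n^{0.85}$.

*Step 3: no constraint is active.* Clearly $|\beta-\beta_0|<1$. The set $\{|f_j|>1\}$ has measure $O(\delta^2)=o(w)$. Thus every subinterval of $[0,1]$ of length $w/3$ contains a point at which $|g_j|\le B+1$.

If $g_j$ is monotone, it follows that $|g_j|\le B+1$ on $[w,1-w]$. If $g_j$ is convex, the upper bound $B+1$ follows in the same way. For the lower bound at $x\in[w,1-w]$, extrapolate linearly from such points in $[x-w,x-2w/3]$ and $[x-w/3,x]$. This gives $g_j(x)\ge-3(B+1)$. The concave case is symmetric. In all cases $|f_j|\le4B+3<K$ on $[w,1-w]$.

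The function $r^\circ$ lies in a fixed bounded Donsker class, because its components have bounded total variation. Also $\|r^\circ\|\lesssim\delta$. Hence $\mathbb P_ne^r\le\mathbb P_ne^{r^\circ}+O(n^{-0.15})<2$.

Finally, suppose that some $\theta\notin\mathcal K$ had $L_n+s^\top u_n\ge-c$. This criterion is concave and vanishes at $\theta_0$, where no constraint is active. The segment from $\theta_0$ to $\theta$ would then contain a point of $\mathcal K$ with criterion at least $-c$ and an active constraint. We have just excluded this. ∎

**The tilting property.** Take $\Theta_n=\{\theta:|\beta-\beta_0|\le1\}$. The partial likelihood is at most one, so Lemma 4 gives (T1). As in the proof of Theorem 2, it suffices to prove (S7) when $\tilde\theta$ nearly attains $M_n(s+t;D)$ or $M_n(s;D^t)$. Lemma 4 applies to such a $\tilde\theta$, and we write $r$ for the corresponding function.

*Removing the edge.* The removed and inserted observations have intensities $\lesssim\sqrt n\,P$. With probability tending to one, none of them is an edge subject. Moreover, for all $y\ge n^{-0.45}$, the number of them with $Y\le y$ is $\lesssim\sqrt n\,y$. Put

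$$V(y)=\sum_{k=1}^n\mathbf 1(Y_k\ge y)e^{R_0+r^\circ}(U_k),\qquad\Gamma(y)=\sum_{k\in\mathcal E}\mathbf 1(Y_k\ge y)\{e^{R_0}(e^r-e^{r^\circ})\}(U_k).$$

Then

$$L_n(r)-L_n(r^\circ)=\sum_{k\in\mathcal E}\Delta_k(r-r^\circ)(U_k)-\sum_i\Delta_i\log\{1+\Gamma(Y_i)/V(Y_i)\}.\tag{S13}$$

The first sum and the function $\Gamma$ are the same for both samples. Both $V$ and $V+\Gamma$ are $\gtrsim n$, and $V$ changes by $O_p(\sqrt n)$ uniformly in $y$. By Lemma 4 and the counts above,

$$\sum_i\Delta_i|\Gamma(Y_i)|\lesssim n^{1.4},\qquad|\nu|\{|\Gamma(Y)|\}\lesssim n^{0.9}.\tag{S14}$$

Hence (S13) changes by $O_p(n^{1.4}\cdot n^{1/2}/n^2+n^{0.9}/n)=o_p(1)$ between the two samples. It remains to prove (S7) for $r^\circ$.

*Linearization.* For a measure $\mu$, define

$$S_\mu(y;r)=\mu\{\mathbf 1(Y\ge y)e^{R_0+r}\},\qquad b_\mu=\log\frac{S_\mu(\cdot\,;0)}{S_\mu(\cdot\,;r^\circ)},\qquad d\Lambda_\mu=\frac{d(\mu N)}{S_\mu(\cdot\,;0)}.$$

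Then $\Lambda_P=\Lambda_0$ and $L_n(r^\circ)=n\mathbb P_n[\Delta\{r^\circ+b_{\mathbb P_n}(Y)\}]$. Let $\mu_\lambda$, $0\le\lambda\le1$, interpolate linearly between the two empirical measures. Differentiating in $\lambda$ gives

$$L_n(r^\circ;D^t)-L_n(r^\circ;D)=\int_0^1\nu m_{\mu_\lambda}\,d\lambda,$$

where

$$m_\mu(O)=\Delta\{r^\circ(U)+b_\mu(Y)\}-e^{R_0(U)}\int_0^Y\{e^{r^\circ(U)+b_\mu(y)}-1\}\,d\Lambda_\mu(y).$$

The functions $\mathbf 1(Y\ge y)e^{R_0}(e^{r^\circ}-1)$ belong to a Donsker class and tend to zero in $L_2(P)$. Asymptotic equicontinuity and the usual $\sqrt n$ rate of the Breslow estimator give, uniformly in $\lambda$,

$$\|b_{\mu_\lambda}-b_P\|_\infty=o_p(n^{-1/2}),\qquad\|\Lambda_{\mu_\lambda}-\Lambda_0\|_\infty=O_p(n^{-1/2}).\tag{S15}$$

Also $\|b_P\|_\infty+\mathrm{TV}(b_P)\lesssim\|r^\circ\|$. Integration by parts then gives

$$|m_{\mu_\lambda}-m_P|\le o_p(n^{-1/2})+O_p(n^{-1/2})|r^\circ(U)|.$$

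We have $|\nu|1=O_p(\sqrt n)$, and $|\nu|(r^\circ)^2=o_p(1)$ by Lemma 1(ii). By the Cauchy–Schwarz inequality, we may therefore replace $m_{\mu_\lambda}$ by $m_P$ at a cost of $o_p(1)$.

The functions $m_P$ are formed by sums, products and Lipschitz maps from bounded Donsker classes, and $\|m_P\|^2\lesssim n^{-0.6}$. Lemma 1(ii) gives $\nu m_P=\sqrt n\,t^\top P(\psi m_P)+o_p(1)$. With $k=r^\circ+b_P$,

$$m_P=\int k\,(dN-dA)-\int\Omega(k)\,dA.$$

The martingale isometry and (S8) yield $P(\psi m_P)=\beta-\beta_0+O(n^{-0.6})$. This proves (S7), and hence (T2).

**Efficiency under Assumption 4.** Choose $\hat\theta$ with $L_n(\hat\theta)\ge\hat L_n-1/n$, and let $r$ be the corresponding function. Let $a=\pm1/n$ and $\lambda=|a|/\epsilon$. The function $(1-\lambda)(r+av_l)$ is a convex combination of $r$ and a multiple of $v_l$ whose coefficient is at most $\epsilon$ in absolute value. By Assumption 4 it corresponds to a point of $\Theta$. Concavity and $L_n(0)=0$ give

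$$(1-\lambda)L_n(r+av_l)\le L_n\{(1-\lambda)(r+av_l)\}\le L_n(r)+1/n .$$

By Lemma 4, it follows that $L_n(r+av_l)-L_n(r)\lesssim n^{-0.6}$. The second derivative in $a$ is $O(n)$, because $v$ is bounded. Hence the score $\mathcal S_n(r)$, the vector of derivatives of $L_n$ at $r$ in the directions $v_1,\dots,v_d$, is $O_p(n^{0.4})$.

Replacing $r$ by $r^\circ$ changes the risk-set mean of $v$ at time $y$ by at most a constant times $n^{-1}\sum_{k\in\mathcal E}\mathbf 1(Y_k\ge y)\{1+e^{r(U_k)}\}$. As in (S14), the sum of these changes over the failure times is $O_p(n^{0.4})$. Thus $\mathcal S_n(r^\circ)=o_p(\sqrt n)$.

Put $J_\mu(y;r)=\mu\{\mathbf 1(Y\ge y)\tilde X(y)e^{R_0+r}\}$. Then

$$n^{-1}\mathcal S_n(r^\circ)=\mathbb P_n\{\Delta\tilde X(Y)\}-\int J_{\mathbb P_n}(y;r^\circ)\,e^{b_{\mathbb P_n}(y)}\,d\Lambda_{\mathbb P_n}(y).$$

The formula for $a^\star$ gives $J_P(\cdot\,;0)=0$. By equicontinuity, uniformly in $y$,

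$$J_{\mathbb P_n}(y;r^\circ)=J_{\mathbb P_n}(y;0)+J_P(y;r^\circ)+o_p(n^{-1/2}).$$

The first term on the right is $O_p(n^{-1/2})$. The second has supremum and total variation $O(\|r^\circ\|)$. Using (S15), $\|r^\circ\|^2\le n^{-0.6}$ and (S8), we obtain

$$
\begin{aligned}
n^{-1}\mathcal S_n(r^\circ)&=n^{-1}\mathcal S_n(0)-\int J_P(y;r^\circ)\,d\Lambda_0(y)+o_p(n^{-1/2})\\
&=n^{-1}\mathcal S_n(0)-I(\hat\beta-\beta_0)+o_p(n^{-1/2}).
\end{aligned}
$$

Finally, $\mathcal S_n(0)=\sum_k\int\{v(U_k)-Q_yv\}(dN_k-dA_k)$, and $Q_yv$ converges uniformly to $a^\star(y)$. The martingale isometry gives $\mathcal S_n(0)=\sqrt n\,IW_n+o_p(\sqrt n)$. Therefore $\sqrt n(\hat\beta-\beta_0)=W_n+o_p(1)$. The remaining assertions follow from Theorem 1 and Corollary 1. ∎

## References

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electronic Journal of Statistics*, **8**, 3077–3125.

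Beran, R. (1997). Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics*, **49**, 1–24.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *The Annals of Statistics*, **43**, 2353–2383.

Cheng, G. and Kosorok, M. R. (2008). Higher order semiparametric frequentist inference with the profile sampler. *The Annals of Statistics*, **36**, 1786–1818.

Deng, G., Xu, G., Fu, Q., Wang, X. and Qin, J. (2023). Active-set algorithm-based statistical inference for shape-restricted generalized additive Cox regression models. *Journal of Statistical Computation and Simulation*, **93**, 416–441.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, **15**, 40–68.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **14**, 323–330.

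Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *The Annals of Statistics*, **27**, 1536–1563.

Joshi, V. M. (1966). Admissibility of confidence intervals. *The Annals of Mathematical Statistics*, **37**, 629–638.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, **44**, 2756–2779.

Kuchibhotla, A. K., Patra, R. K. and Sen, B. (2023). Semiparametric efficiency in convexity constrained single index model. *Journal of the American Statistical Association*, **118**, 272–286.

Lang, J., Liu, Y. and Qin, J. (2024). Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions. arXiv:2407.06532.

Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *The Annals of Statistics*, **25**, 1471–1509.

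Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *Journal of the American Statistical Association*, **95**, 449–465.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, **7**, 186–199.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Shen, X. and Shi, J. (2005). Sieve likelihood ratio inference on general parameter space. *Science in China, Series A*, **48**, 67–78.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. New York: Wiley.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, **23**, 339–362.
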